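# Near-Linear Scaling with Few Merges: Local SGD with Injected Discrepancy under Sub-Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Local steps are meant to let a cluster tolerate slow communication. For smooth convex problems with a bound only on the gradient variance, however, no algorithm improves by more than logarithmic factors on the better of mini-batch training and a single worker. We show that this limit can be passed when the noise is sub-Gaussian and spread over many directions. The noise law is common to all workers, but it may be unknown, non-Gaussian and dependent on the query point.

Let $C_x$ be its covariance proxy in dimension $d$, and put $\sigma^2=\sqrt d\,\sup_x\|C_x\|_F$. This is comparable to $\sup_x\operatorname{tr}C_x$ when the spectra are roughly flat. For an $H$-smooth convex loss with a minimizer of norm at most $B$, we show that $W$ workers computing $T$ gradients each reach error $\tilde O(HB^2/T+\sigma B/\sqrt{WT})$ with $\tilde O(W^3)$ merges. The number of merges is independent of $H$ and $d$, and is nearly logarithmic in $T$. The algorithm deliberately drives the workers apart with Gaussian noise.

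More generally, measure the noise by a normalized Schatten $p$-norm, $1\le p\le2$. With time for $R$ merges and at least $R$ workers, the single-worker term $\sigma B/\sqrt T$ of the known minimax rate becomes $\sigma B/\sqrt{TR^{1-1/p}}$. In high dimension and over an explicit range of noise levels, a lower bound for all randomized algorithms shows that the resulting rate is optimal up to logarithms.

## 1 Introduction

Distributed training is useful when $W$ workers reach a given accuracy about $W$ times sooner than one. On a commodity cluster, a message may take as long as $\tau\gg1$ gradient computations. A run of $T$ steps then has room for only $R=T/\tau$ consecutive merges. How small can $R$ be before the speed-up is lost?

The paper *Asynchronous SGD without Gradient Delay for Efficient Distributed Training*, cited below as [ASGD], lets workers take local steps while earlier model updates are being averaged. It builds on Zinkevich et al. (2009) and proves regret $O(\tau^2+\sqrt T)$ under small additive Gaussian noise $N(0,C)$. It singles out the discrepancy between the workers' models as the quantity to keep small. Its experiments show linear scaling, although its bound does not improve with $W$.

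Later theory is discouraging. Accelerated mini-batch SGD has error $O(HB^2/R^2+\sigma B/\sqrt{WT})$ (Cotter et al., 2011; Lan, 2012). When $\sigma^2$ bounds only the total variance, Woodworth et al. (2021) proved that the minimax error, where nontrivial and up to logarithms, is

$$\frac{HB^2}{T^2}+\frac{\sigma B}{\sqrt{WT}}+\min\Big\{\frac{HB^2}{R^2},\ \frac{\sigma B}{\sqrt T}\Big\}.\tag{1}$$

For $H=B=\sigma=1$, linear scaling therefore takes about $(WT)^{1/4}$ merges. Better guarantees have used more structure in the loss or the oracle. Examples are a Lipschitz Hessian (Yuan & Ma, 2020), strong convexity (Spiridonoff et al., 2021), and interpolation or sample reuse (Novoselov et al., 2026).

We return to the two ingredients of [ASGD], the noise covariance and the discrepancy. Gradient noise biases the average of the local updates, and momentum accumulates this bias. We *increase* the discrepancy by injecting Gaussian noise. The bias caused by the injected noise amounts to a fixed convex change of the loss, which does not accumulate. Against this background, the unknown gradient noise has only a second-order effect.

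Several of our tools come from earlier work. The modified loss is the local entropy of Chaudhari et al. (2017), and the workers are tied to a center as in Zhang et al. (2015). The outer loop follows accelerated proximal and server-momentum methods (Lin et al., 2015; Wang et al., 2020), with errors counted as in Devolder et al. (2014). We also use randomized smoothing (Duchi et al., 2012). Das et al. (2023) used the fact that injected noise hides gradient noise to second order, in the context of sampling.

Our contributions are the following. All concern smooth convex losses and the sub-Gaussian noise condition (2), which has a parameter $p\in[1,2]$.

- For $p=2$, we obtain error $\tilde O(HB^2/T+\sigma B/\sqrt{WT})$ with $\tilde O(W^3)$ merges and one gradient per sample.
- For every $p$ and $W\ge R$, we obtain error $\tilde O(HB^2/T+\sigma B/\sqrt{TR^{1-1/p}})$.
- In high dimension, every algorithm has worst-case error $\Omega(\min\{HB^2/R^2,\ \sigma B/\sqrt{TR^{1-1/p}}\})$, whatever the number of workers.

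The notations $O$ and $\Omega$ hide absolute constants. A tilde also hides powers of $\log(2WT)$.

## 2 Algorithm Description

The loss $f:\mathbb R^d\to\mathbb R$ is convex and has an $H$-Lipschitz gradient. It has a minimizer $x^*$ in the ball $\mathcal B=\{\|x\|\le B\}$.

A random vector $e$ is *$C$-sub-Gaussian*, for a positive semidefinite matrix $C$, if $\mathbb E\exp\langle u,e\rangle\le\exp(u^\top Cu/2)$ for all $u$. This implies $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le\operatorname{tr}C$.

An oracle call at $x$ returns $\nabla f(x)+e$, where $e$ is drawn afresh from a law that depends measurably on $x$ alone. For a fixed $p\in[1,2]$ we assume that

$$e\text{ is }C_x\text{-sub-Gaussian},\qquad d^{\,1-1/p}\,(\operatorname{tr}C_x^p)^{1/p}\le\sigma^2 .\tag{2}$$

The algorithm knows $H,B,\sigma,p$, and nothing else about the noise. By Hölder's inequality, $\mathbb E\|e\|^2\le\sigma^2$.

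For $p=1$, condition (2) is a bound on the trace. If $C_x\preceq(\sigma^2/d)I$, it holds for every $p$. It covers the noise $N(0,C)$ of [ASGD] with unknown $C$. It also covers logistic regression with $I$-sub-Gaussian features, with $\sigma^2=O(d)$.

At each step $t=1,\dots,T$, each of the $W$ workers makes one call. Its query may depend on shared randomness, on its own earlier answers, and on all answers from steps up to $t-\tau$. Here $\tau$ is an integer in $[1,T]$. The output $\hat x$ may depend on everything, and its *error* is $\mathbb Ef(\hat x)-f(x^*)$. This model allows any overlap of communication and computation.

### 2.1 Local SGD with injected discrepancy

The algorithm has one free integer parameter $M$, with $1\le M\le W^2$. Set

$$\ell=\lceil1+\log(1+T)\rceil,\quad N=\ell M,\quad m=\lceil M/W\rceil,\quad L=\lceil5\log(2N)\rceil,\quad n=L(m+1).$$

We require

$$R\ge12L^2mN.\tag{3}$$

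The remaining parameters are

$$\frac1\gamma=\Big\lfloor\frac T{3NnL}\Big\rfloor,\quad K=\frac L\gamma,\quad\beta=\frac1{m+1},\quad D=\frac B{N\sqrt{m\ell}},$$

$$\theta=\frac{D^2}d,\quad s^2=\theta\gamma(2-\gamma),\quad\eta=\min\Big\{\frac1{2HM},\ \frac{D\sqrt\gamma}{\sigma M^{1/(2p)}}\Big\}.$$

**Algorithm 1: Local SGD with Injected Discrepancy.**

```
 1  Worker procedure CYCLE(y)
 2    draw independent standard Gaussian vectors ω_0, ..., ω_K
 3    c = y + sqrt(θ) ω_0;   v = 0;   ζ = 0
 4    for k = 0, ..., K-1
 5        g = stochastic gradient at c + v + ζ
 6        v = (1-γ) v - η g
 7        ζ = (1-γ) ζ + s ω_{k+1}
 8    return the model update v

 9  Master procedure EPOCH(Y)
10    y_0 = Y
11    for i = 0, ..., n-1
12        all workers run CYCLE(y_i); let v_avg be their mean update
13        y_{i+1} = (1-β)(y_i + v_avg/2) + β Y
14    return y_n

15  Main procedure
16    X = Z = 0
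17    for j = 0, ..., N-1
18        α = 2/(j+2);   Y = (1-α) X + α Z
19        Z = projection of Z + (EPOCH(Y) - Y)/(2α) onto the ball
20        X = (1-α) X + α Z
21    one worker runs nK steps of plain SGD with step η from X
22    output the average of the nK iterates it produces
```

The injected offsets have norm of order $D$. This is at least $M^{1/(2p)}$ times the scale $\eta\sigma/\sqrt\gamma$ on which gradient noise alone would separate the workers. The offsets enter the query points but are not added to the transmitted update.

Every worker can replicate the master's computation, so a merge costs at most $\tau$ steps. Condition (3) gives $1/\gamma\ge2\tau$. Hence $\gamma\le1/2$, and the total time is at most $Nn(K+\tau)+nK\le3NnK\le T$. There are $Nn$ merges, each with one vector per worker.

### 2.2 The idealized algorithm

For the analysis we use an *ideal* cycle and epoch, in which line 5 returns the exact gradient. The injected noise is kept. We write $y_i^\circ$ for the iterates of an ideal epoch.

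In both versions, the query points of a cycle satisfy $x_0=c$ and

$$x_{k+1}=(1-\gamma)\big(x_k-\eta'\nabla f(x_k)\big)+\gamma c+s\omega_{k+1}-\eta e_k,\qquad\eta'=\frac\eta{1-\gamma}\le\frac1H.\tag{4}$$

In the ideal version $e_k=0$. The map $x\mapsto x-\eta'\nabla f(x)$ is nonexpansive.

## 3 Analysis

Our main upper bound is Theorem 3.7. We show that the mean output of an epoch is nearly a gradient step on one fixed convex function. We compare runs that start at *different* points, and keep all errors additive in the *squared* distance. This produces the kind of error that acceleration tolerates. All proofs are in Appendix A.

We use the notation

$$\lambda=\frac\gamma\eta,\quad\Theta=\lambda\theta,\quad\Lambda=\frac{2\lambda}m,\quad r^2=\frac{mD^2}M=\frac{B^2}{N^3},\quad\kappa=e^{-L}.$$

The parameters satisfy

$$(1-\gamma)^K\le\kappa,\quad(1-\beta)^n\le\kappa,\quad n\kappa\le\tfrac12N^{-3},\quad mD^2\le B^2,\quad D^2/W\le r^2.\tag{5}$$

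The third bound uses $n\le2LN\le12N^2$ and $\kappa\le(2N)^{-5}$.

The first lemma says that Gaussian noise absorbs weaker sub-Gaussian noise.

**Lemma 3.1.** *Let $e$ be $C$-sub-Gaussian and let $\omega$ be an independent standard Gaussian vector. For any $s>0$ and $p\in[1,2]$, they can be coupled with a standard Gaussian vector $\omega'$ so that*

$$\mathbb E\|s\omega+e-s\omega'\|^2\le2s^{2-2p}\operatorname{tr}C^p.$$

Applying this at every local step removes the gradient noise from the analysis.

**Lemma 3.2.** *An epoch started at $Y$ and an ideal epoch started at $Y'$ can be coupled so that*

$$\mathbb E\|y_n-y_n^\circ\|^2\le\|Y-Y'\|^2+4r^2.$$

The ideal master still fluctuates because of the injected noise. These fluctuations do not build up from one merge to the next.

**Lemma 3.3.** *In an ideal epoch with a fixed starting point, $y_i^\circ-\mathbb Ey_i^\circ$ is $(9\theta/W)I$-sub-Gaussian for every $i$.*

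We now identify the function being minimized. Write $f_\lambda(c)=\min_x\{f(x)+\frac\lambda2\|x-c\|^2\}$ for the Moreau envelope. With $\omega$ standard Gaussian, define

$$\Phi(c)=-\Theta\log\mathbb E\exp\big(-f(c+\sqrt\theta\,\omega)/\Theta\big).$$

Let $\pi_c$ be the law with density proportional to $\exp(-f(x)/\Theta-\|x-c\|^2/(2\theta))$, and let $P^*(c)$ be its mean. Let $P(c)$ be the mean of $x_K$ in an ideal cycle with a given center $c$.

**Lemma 3.4.** *The function $\Phi$ is convex and $\lambda$-smooth, and $P^*(c)=c-\nabla\Phi(c)/\lambda$. For all $c,c'$,*

$$f_\lambda(c)\le\Phi(c)\le f_\lambda(c)+\tfrac12\lambda D^2\log(1+H/\lambda),\tag{6}$$

$$\mathbb E_{x\sim\pi_c}\big[\|x-c\|^2+\|x-x^*\|^2\big]\le\|c-x^*\|^2+2D^2,\tag{7}$$

$$\|P(c)-P^*(c')\|^2\le(1+\kappa)\|c-c'\|^2+4\eta HD^2+2\kappa\big(\|c'-x^*\|^2+2D^2\big).\tag{8}$$

The offset in line 3 smooths $\Phi$ once more, and line 13 approximates a proximal step. Accordingly, put

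$$\tilde\Phi(y)=\mathbb E\,\Phi(y+\sqrt\theta\,\omega),\qquad\Psi=\tilde\Phi_\Lambda,\qquad Q(Y)=Y-\nabla\Psi(Y)/\Lambda.$$

The function $\Psi$ is convex and $\Lambda$-smooth. A second use of Lemma 3.1 hides the master's fluctuations inside the offset of line 3.

**Lemma 3.5.** *For $Y,Y'\in\mathcal B$, an ideal epoch started at $Y$ satisfies*

$$\|\mathbb Ey_n^\circ-Q(Y')\|^2\le\|Y-Y'\|^2+O(r^2).$$

Together, these comparisons make the mean update approximately monotone relative to $\nabla\Psi$. In general this is weaker than being an approximate subgradient (Martínez-Legaz & Théra, 1996). Here the conversion costs only a logarithm.

**Lemma 3.6.** *Run an epoch from $Y\in\mathcal B$ and put $\Gamma=\Lambda(Y-y_n)$. Then $\mathbb E\|\Gamma-\nabla\Psi(Y)\|^2=O(\Lambda^2r^2)$, and for all $u\in\mathcal B$,*

$$\Psi(u)\ge\Psi(Y)+\langle\mathbb E\Gamma,u-Y\rangle-O(L\Lambda r^2).$$

**Theorem 3.7.** *Let $f$ be convex and $H$-smooth with a minimizer in $\mathcal B$, and let the noise satisfy (2). If $1\le M\le W^2$ and (3) holds, then Algorithm 1 has error*

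$$O\Big(\frac{L^3HB^2}T+\frac{L^2\sigma B}{\sqrt{T\,M^{1-1/p}}}\Big).$$

### 3.1 Lower bound analysis

The hard function is a smoothed maximum with hidden directions (Nemirovski, 1994; Guzmán & Nemirovski, 2015). It contains walls, in the spirit of Bubeck et al. (2019), which make a weakly correlated guess of a hidden direction useless. The noise follows the progress of the query, as in Arjevani et al. (2023) and Woodworth et al. (2021).

Put $J=\lceil R\rceil+1$ and $b=\lfloor d/J\rfloor$. Take disjoint coordinate blocks $E_1,\dots,E_J$ of dimension $b$, and write $x^{(j)}$ for the part of $x$ in $E_j$. Let $u_j\in E_j$ be unit vectors. Define $\nu$ by $d^{1-1/p}(2b)^{1/p}\nu^2=\sigma^2$, and set

$$\varepsilon=\frac1{4J},\qquad a=\frac B{4J^{3/2}},\qquad G=\min\Big\{\frac{Ha}8,\ \frac\nu{48}\sqrt{\frac b\tau}\Big\}.$$

The walls and the pieces of the maximum are

$$h_j(x)=\max\{\langle v,x\rangle:\ v\in E_j,\ \|v\|\le1,\ |\langle v,u_j\rangle|\le\varepsilon\},$$

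$$\varphi_j(x)=G\Big[-ja-\langle u_j,x\rangle+h_j(x)+2\sum_{i>j}h_i(x)\Big].$$

Let $\varphi=\max\{-GB/(2\sqrt J),\varphi_1,\dots,\varphi_J\}$, and let $f$ be its Moreau envelope with parameter $H$.

Let $\operatorname{prog}(x)$ be the largest $i$ with $|\langle u_i,x\rangle|>\varepsilon\|x^{(i)}\|$, or $0$ if there is none. The noise at $x$ is $N(0,\nu^2I)$ on the blocks numbered $\operatorname{prog}(x)$ and $\operatorname{prog}(x)+1$, where these exist. It is zero elsewhere, so (2) holds.

Call $x$ *$j$-shallow* if $\operatorname{prog}(x)\le j$ and $|\langle u_j,x\rangle|\le\frac12\|x^{(j)}\|$.

**Lemma 3.8.** *At a $j$-shallow point, $\nabla f(x)=g_0+\xi u_j$. Here $g_0$ and $\xi$ are functions of $x,u_1,\dots,u_{j-1}$ and $\langle u_j,x\rangle$, and $|\xi|\le3G$. If $\operatorname{prog}(x)\le j-2$, one can take $\xi=0$.*

**Theorem 3.9.** *There is an absolute constant $c_1$ such that the following holds for $d\ge c_1WTR^4$. For every randomized algorithm there are a convex $H$-smooth loss with a minimizer in $\mathcal B$, and Gaussian noise satisfying (2), on which the error is*

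$$\Omega\Big(\min\Big\{\frac{HB^2}{R^2},\ \frac{\sigma B}{\sqrt{TR^{1-1/p}}}\Big\}+\min\Big\{HB^2,\ \frac{\sigma B}{\sqrt{WT}}\Big\}\Big).$$

## 4 Scaling Results

We first consider a cluster of fixed size.

**Corollary 4.1.** *Let $p=2$ and $M=W^2$, so that $L=O(\log(2W\ell))$. If $R\ge12L^2\ell W^3$, then Algorithm 1 uses $O(L\ell W^3)$ merges and has error*

$$O\Big(\frac{L^3HB^2}T+\frac{L^2\sigma B}{\sqrt{WT}}\Big).$$

The staleness may therefore be as large as $T/\tilde O(W^3)$. For $H=B=\sigma=1$, the rate (1) permits only about $T^{3/4}/W^{1/4}$. In the same normalization and for $p=2$, Theorem 3.9 shows that error $O(1/\sqrt{WT})$ requires $R=\Omega(\min\{W^2,(WT)^{1/4}\})$ in high dimension.

For a large cluster, the upper and lower bounds meet.

**Corollary 4.2.** *Let $p\in[1,2]$, $W\ge R$ and $d\ge c_1WTR^4$. Suppose that $HB\sqrt{R^{1-1/p}/T}\le\sigma\le HB\sqrt{WT}$. Then the minimax error in the model of Section 2 is, up to logarithmic factors,*

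$$\frac{\sigma B}{\sqrt{WT}}+\min\Big\{\frac{HB^2}{R^2},\ \frac{\sigma B}{\sqrt{TR^{1-1/p}}}\Big\}.$$

At $p=1$ this agrees with (1). For every $p>1$, the single-worker term improves by a power of $R$.

## 5 Conclusions

For smooth convex losses with well-spread sub-Gaussian noise, near-linear scaling is possible with a number of merges that barely grows with the length of training. The method achieves this by enlarging the discrepancy between workers while controlling its distribution.

The results have limits. For $p=2$, the parameter $\sigma^2$ can be $\sqrt d$ times $\sup_x\operatorname{tr}C_x$, and the gain then disappears. Our bounds for $p=2$ do not match when $R$ lies between about $W$ and $W^3$. The lower bound uses noise that depends on the query point, so narrower noise classes may admit better rates. We do not treat non-convex losses, and we report no experiments.

## References

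[ASGD] *Asynchronous SGD without Gradient Delay for Efficient Distributed Training.* Manuscript.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

P. Chaudhari et al. Entropy-SGD: Biasing gradient descent into wide valleys. *ICLR*, 2017.

A. Cotter, O. Shamir, N. Srebro, K. Sridharan. Better mini-batch algorithms via accelerated gradient methods. *NeurIPS*, 2011.

A. Das, D. Nagaraj, A. Raj. Utilising the CLT structure in stochastic gradient based sampling. *COLT*, 2023.

O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Programming*, 2014.

J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

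C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

G. Lan. An optimal method for stochastic composite optimization. *Math. Programming*, 2012.

M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

J.-E. Martínez-Legaz, M. Théra. ε-Subdifferentials in terms of subdifferentials. *Set-Valued Analysis*, 1996.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

A. Spiridonoff, A. Olshevsky, I. Paschalidis. Communication-efficient SGD: From local SGD to one-shot averaging. *NeurIPS*, 2021.

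M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

J. Wang, V. Tantia, N. Ballas, M. Rabbat. SlowMo: Improving communication-efficient distributed SGD with slow momentum. *ICLR*, 2020.

B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

H. Yuan, T. Ma. Federated accelerated stochastic gradient descent. *NeurIPS*, 2020.

S. Zhang, A. Choromanska, Y. LeCun. Deep learning with elastic averaging SGD. *NeurIPS*, 2015.

M. Zinkevich, J. Langford, A. Smola. Slow learners are fast. *NeurIPS*, 2009.

## Appendix A: Proofs

When two runs are compared, $\Delta$ denotes the difference of corresponding quantities. A bar denotes the average over workers.

**Proof of Lemma 3.1.** By scaling and rotating, assume $s=1$ and $C=\operatorname{diag}(c_i)$.

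First suppose that every $c_i\le1/2$. The density of $\omega+e$ relative to the standard Gaussian is $\rho(x)=\mathbb E\exp(\langle x,e\rangle-\|e\|^2/2)$. Let $e'$ be an independent copy of $e$. Using sub-Gaussianity twice,

$$\mathbb E\rho(\omega)^2=\mathbb E\exp\langle e,e'\rangle\le\mathbb E\exp\frac{e^\top Ce}2=\mathbb E\exp\langle C^{1/2}\omega,e\rangle\le\mathbb E\exp\frac{\omega^\top C^2\omega}2=\prod_i(1-c_i^2)^{-1/2}.$$

By Jensen's inequality, the relative entropy of $\omega+e$ with respect to $\omega$ is at most $\log\mathbb E\rho(\omega)^2\le\frac23\sum c_i^2$. The squared 2-Wasserstein distance to the standard Gaussian is at most twice the relative entropy (Talagrand, 1996). So there is a coupling of cost at most $\frac43\sum c_i^2\le2\sum c_i^p$.

In general, use this coupling on the coordinates with $c_i\le1/2$, and set $\omega_i'=\omega_i$ on the others. The two parts of $\omega'$ are independent. The other coordinates cost at most $\sum_{c_i>1/2}c_i\le2\sum_{c_i>1/2}c_i^p$. ∎

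**Proof of Lemma 3.2.** Put $q=\eta^2\sigma^2/(\gamma D^2)$, so that $q\le M^{-1/p}$. Condition on the history before a cycle and consider one worker.

Use the same $\omega_0$ in both runs. At step $k$, conditionally on the past, couple the ideal run's Gaussian $s\omega_{k+1}'$ optimally with $s\omega_{k+1}-\eta e_k$. Optimal couplings can be chosen measurably. Do this independently for different workers. The ideal run then has the correct law.

The residual $\delta_k=s\omega_{k+1}-\eta e_k-s\omega_{k+1}'$ has conditional mean zero. Lemma 3.1, condition (2) and $s^2d\ge\gamma D^2$ give

$$\mathbb E\|\delta_k\|^2\le2(s^2d)^{1-p}(\eta^2\sigma^2)^p\le2\gamma q^pD^2.$$

Since $\Delta c=\Delta y$, recursion (4) yields

$$\mathbb E\|\Delta x_{k+1}\|^2\le(1-\gamma)\mathbb E\|\Delta x_k\|^2+\gamma\|\Delta y\|^2+2\gamma q^pD^2.$$

Hence $\mathbb E\|\Delta x_K\|^2\le\|\Delta y\|^2+2q^pD^2$.

At the end of the cycle, $\Delta x_K=\Delta y+\Delta v+\Delta\zeta$. The term $\Delta\zeta=\sum_k(1-\gamma)^{K-1-k}(\delta_k+\eta e_k)$ is a sum of martingale differences. It has mean zero and satisfies $\mathbb E\|\Delta\zeta\|^2\le(4q^p+2q)D^2$. Expanding the bound on $\Delta x_K$ gives

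$$2\langle\Delta y,\mathbb E\Delta v\rangle+\mathbb E\|\Delta v+\Delta\zeta\|^2\le2q^pD^2.$$

The workers are conditionally i.i.d., so $\mathbb E\|\overline{\Delta v}\|^2\le2\mathbb E\|\Delta v+\Delta\zeta\|^2+\frac2W\mathbb E\|\Delta\zeta\|^2$. Therefore

$$\mathbb E\|\Delta y+\tfrac12\overline{\Delta v}\|^2\le\|\Delta y\|^2+\Big(q^p+\frac{2q^p+q}W\Big)D^2\le\|\Delta y\|^2+\frac{4D^2}M.$$

The last step uses $q\le M^{-1/2}$ and $W\ge M^{1/2}$. Line 13 now gives

$$\mathbb E\|\Delta y_{i+1}\|^2\le(1-\beta)\big(\mathbb E\|\Delta y_i\|^2+4D^2/M\big)+\beta\|Y-Y'\|^2.$$

Induction, with $(1-\beta)/\beta=m$, completes the proof. ∎

**Proof of Lemma 3.3.** Regard the ideal epoch as a deterministic function of all its Gaussian vectors, and compare two values of these vectors. Fix one worker and one cycle, and put $A^2=2\theta\sum_{k=0}^K\|\Delta\omega_k\|^2$.

In (4), write $\gamma\Delta c+s\Delta\omega_{k+1}=\gamma(\Delta c+s\Delta\omega_{k+1}/\gamma)$. Convexity of the squared norm gives

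$$\|\Delta x_{k+1}\|^2\le(1-\gamma)\|\Delta x_k\|^2+\gamma\|\Delta c\|^2+2s\langle\Delta c,\Delta\omega_{k+1}\rangle+\frac{s^2}\gamma\|\Delta\omega_{k+1}\|^2.$$

Define $V_k=\|\Delta x_k\|^2-\|\Delta c\|^2-2\langle\Delta c,\Delta\zeta_k\rangle$. Then $V_0=0$ and $V_{k+1}\le(1-\gamma)V_k+2\theta\|\Delta\omega_{k+1}\|^2$. At the end of the cycle,

$$V_K=2\langle\Delta c,\Delta v\rangle+\|\Delta v+\Delta\zeta\|^2\le A^2.$$

We have $\|\Delta c-\Delta y\|\le A$, and $\|\Delta\zeta\|\le A$ by Cauchy–Schwarz. Thus $2\langle\Delta y,\Delta v\rangle\le A^2-\|\Delta v\|^2+4A\|\Delta v\|$. It follows that

$$\|\Delta y+\tfrac12\Delta v\|^2-\|\Delta y\|^2\le\tfrac12A^2-\tfrac14\|\Delta v\|^2+2A\|\Delta v\|\le\tfrac92A^2.$$

Average over workers using Jensen's inequality, and sum over cycles. This gives $\|\Delta y_i^\circ\|^2\le(9\theta/W)\sum\|\Delta\omega\|^2$, where the sum runs over all the Gaussian vectors.

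An $A_0$-Lipschitz real function $F$ of a standard Gaussian vector satisfies $\mathbb E\exp(F-\mathbb EF)\le\exp(A_0^2/2)$ (Ledoux, 2001). Apply this to $F=\langle u,y_i^\circ\rangle$. ∎

**Proof of Lemma 3.4.** A convolution of log-concave functions is log-concave (Prékopa, 1973), so $\Phi$ is convex. Differentiation gives $\nabla\Phi(c)=\lambda(c-P^*(c))$ and $\nabla^2\Phi(c)=\lambda I-(\lambda/\theta)\operatorname{Cov}(\pi_c)\preceq\lambda I$.

Let $F_c=f+\frac\lambda2\|\cdot-c\|^2$, and let $z$ be its minimizer. Then $F_c(x)-f_\lambda(c)$ lies between $\frac\lambda2\|x-z\|^2$ and $\frac{H+\lambda}2\|x-z\|^2$. Integrating $\exp(-F_c/\Theta)$ and using $\Theta d=\lambda D^2$ proves (6).

Integration by parts gives $\mathbb E_{\pi_c}\langle\nabla F_c(x),x-x^*\rangle=\Theta d$. Since $\langle\nabla f(x),x-x^*\rangle\ge0$, we get $\mathbb E_{\pi_c}\langle x-c,x-x^*\rangle\le D^2$. This is (7).

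For (8), take the stationary diffusion

$$dU_t=-\nabla F_{c'}(U_t)\,dt+\sqrt{2\Theta}\,d\mathsf B_t,\qquad U_0\sim\pi_{c'},$$

where $\mathsf B$ is a Brownian motion. It is reversible, and each coordinate function has Dirichlet energy $\Theta$. The spectral theorem and $1-e^{-x}\le x$ give $\mathbb E\|U_t-U_0\|^2\le2\Theta d\,t$.

Choose $t_0$ with $e^{-\lambda t_0}=1-\gamma$. Then $\lambda t_0\le2\gamma$, so increments over times up to $t_0$ have second moment at most $4\gamma D^2$. Variation of constants gives

$$U_{(k+1)t_0}=(1-\gamma)U_{kt_0}+\gamma c'-\int_0^{t_0}e^{-\lambda(t_0-t)}\nabla f(U_{kt_0+t})\,dt+s\omega_{k+1}.$$

Here the $\omega_{k+1}$ are independent standard Gaussians, and the weight in the integral has total mass $\eta$. Drive the ideal cycle with the same $\omega_{k+1}$.

Put $\Delta_k=x_k-U_{kt_0}$, $g_t=\nabla f(x_k)-\nabla f(U_{kt_0+t})$ and $I_t=U_{kt_0+t}-U_{kt_0}$. Then $\Delta_{k+1}$ is a weighted average over $t$ of $(1-\gamma)(\Delta_k-\eta'g_t)+\gamma(c-c')$.

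Co-coercivity gives $\langle g_t,\Delta_k-I_t\rangle\ge\|g_t\|^2/H$. Since $\eta'\le1/H$,

$$\|\Delta_k-\eta'g_t\|^2\le\|\Delta_k\|^2-\frac{\eta'}H\|g_t\|^2+2\eta'\|g_t\|\|I_t\|\le\|\Delta_k\|^2+\eta'H\|I_t\|^2.$$

Consequently,

$$\mathbb E\|\Delta_{k+1}\|^2\le(1-\gamma)\mathbb E\|\Delta_k\|^2+\gamma\|c-c'\|^2+4\gamma\eta HD^2.$$

By (7), $\mathbb E\|\Delta_0\|^2\le2\|c-c'\|^2+2(\|c'-x^*\|^2+2D^2)$. Iterating $K$ times and applying Jensen's inequality proves (8). ∎

**Proof of Lemma 3.5.** Let $u=Q(Y')$. This is the proximal point of $\tilde\Phi$, so $\nabla\tilde\Phi(u)=\Lambda(Y'-u)$. Since $\mathbb EP^*(u+\sqrt\theta\omega)=u-\nabla\tilde\Phi(u)/\lambda$, we can write this as

$$u=(1-\beta)\,\frac{u+\mathbb EP^*(u+\sqrt\theta\omega)}2+\beta Y'.\tag{9}$$

The means $\mu_i=\mathbb Ey_i^\circ$ satisfy

$$\mu_{i+1}=(1-\beta)\,\frac{\mu_i+\mathbb EP(y_i^\circ+\sqrt\theta\omega)}2+\beta Y.\tag{10}$$

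We first bound $u$. By (7) and Jensen's inequality, $\|u-\nabla\tilde\Phi(u)/\lambda-x^*\|^2\le\|u-x^*\|^2+3D^2$. Hence $\langle Y'-u,u-x^*\rangle\ge-\frac34mD^2$, and

$$\|u-x^*\|^2\le\|Y'-x^*\|^2+\tfrac32mD^2\le6B^2.$$

In particular, $\|\mu_0-u\|^2\le20B^2$.

By Lemma 3.3 and the case $p=2$ of Lemma 3.1, we can write $y_i^\circ+\sqrt\theta\omega=\mu_i+\sqrt\theta\omega'+\delta$. Here $\omega'$ is standard Gaussian, $\mathbb E\delta=0$, and $\mathbb E\|\delta\|^2\le162D^2/W^2\le162D^2/M$.

Apply (8) with $c=\mu_i+\sqrt\theta\omega'+\delta$ and $c'=u+\sqrt\theta\omega'$, and take expectations. Note that $\mathbb E\|c-c'\|^2=\|\mu_i-u\|^2+\mathbb E\|\delta\|^2$ and $\eta H\le1/(2M)$. Subtracting (9) from (10) and using convexity of the squared norm gives

$$\|\mu_{i+1}-u\|^2\le(1-\beta)\Big[(1+\kappa)\|\mu_i-u\|^2+\frac{163D^2}M+9\kappa B^2\Big]+\beta\|Y-Y'\|^2.$$

Therefore

$$\|\mu_n-u\|^2\le(1+\kappa)^n\big[\|Y-Y'\|^2+163r^2+(9m+20)\kappa B^2\big].$$

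By (5), $(1+\kappa)^n\le1+N^{-3}$ and $m\kappa B^2\le r^2$. Since $\|Y-Y'\|\le2B$, the claim follows. ∎

**Proof of Lemma 3.6.** Use Lemmas 3.2, 3.3 and 3.5 with all starting points equal to $Y$. They give $\mathbb E\|y_n-Q(Y)\|^2=O(r^2+D^2/W)=O(r^2)$, which is the first claim.

For $Y'\in\mathcal B$, let $\mu$ be the mean output of an ideal epoch started at the midpoint $(Y+Y')/2$. By Lemmas 3.2 and 3.5,

$$\|\mathbb Ey_n-Q(Y')\|^2\le2\|\mathbb Ey_n-\mu\|^2+2\|\mu-Q(Y')\|^2\le\|Y-Y'\|^2+O(r^2).$$

Expanding the left side gives

$$\langle\nabla\Psi(Y')-\mathbb E\Gamma,\ Y'-Y\rangle\ge-O(\Lambda r^2).\tag{11}$$

Let $\psi(t)=\langle\nabla\Psi(Y+t(u-Y))-\mathbb E\Gamma,\ u-Y\rangle$. Inequality (11) gives $\psi(t)\ge-O(\Lambda r^2)/t$. Convexity and the first claim give $\psi(t)\ge\psi(0)\ge-O(\Lambda rB)$. Use the second bound for $t\le r/B=N^{-3/2}$ and the first for larger $t$. Then

$$\Psi(u)-\Psi(Y)-\langle\mathbb E\Gamma,u-Y\rangle=\int_0^1\psi(t)\,dt\ge-O\big(\Lambda r^2(1+\log N)\big).\qquad∎$$

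**Proof of Theorem 3.7.** The points $X_j,Y_j,Z_j$ of the main procedure lie in $\mathcal B$. Let $u$ minimize $\Psi$ over $\mathcal B$, and put $S_j=\mathbb E\Psi(X_j)-\Psi(u)\ge0$.

In iteration $j$ we have $X_{j+1}-Y_j=\alpha(Z_{j+1}-Z_j)$. Smoothness and Young's inequality give

$$\Psi(X_{j+1})\le\Psi(Y_j)+\langle\Gamma,X_{j+1}-Y_j\rangle+\Lambda\alpha^2\|Z_{j+1}-Z_j\|^2+\frac{\|\Gamma-\nabla\Psi(Y_j)\|^2}{2\Lambda}.$$

The point $Z_{j+1}$ is the projection of $Z_j-\Gamma/(2\Lambda\alpha)$, so

$$\alpha\langle\Gamma,Z_{j+1}-u\rangle+\Lambda\alpha^2\|Z_{j+1}-Z_j\|^2\le\Lambda\alpha^2\big(\|Z_j-u\|^2-\|Z_{j+1}-u\|^2\big).$$

Combine these two inequalities. Then apply Lemma 3.6, conditionally on the past, at the point $(1-\alpha)X_j+\alpha u$. This gives

$$S_{j+1}\le(1-\alpha)S_j+\Lambda\alpha^2\,\mathbb E\big(\|Z_j-u\|^2-\|Z_{j+1}-u\|^2\big)+O(L\Lambda r^2).$$

Divide by $\alpha^2$ and sum, using $(1-\alpha)/\alpha^2=j(j+2)/4\le(j+1)^2/4$. With $\epsilon=\Lambda B^2/N^2$, we obtain

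$$S_N\le4\epsilon+O(NL\Lambda r^2)=O(L\epsilon).$$

Next we return from $\Psi$ to $f$. We have $\Phi\le\tilde\Phi\le\Phi+\lambda D^2/2$. Also $\lambda D^2=\epsilon/(2\ell)$ and $H/\lambda\le1/\gamma\le T$. So (6) gives

$$\Psi(u)\le\Psi(x^*)\le\tilde\Phi(x^*)\le f(x^*)+\epsilon/4.$$

Since $1/\lambda+1/\Lambda\le3/\Lambda$, (6) also gives $\Psi\ge(f_\lambda)_\Lambda\ge f_{\Lambda/3}$.

For $\eta\le1/(2H)$ and any point $z$, a plain SGD step satisfies

$$f(x^+)\le f(z)+\frac{\|x-z\|^2-\|x^+-z\|^2}{2\eta}-\langle e,x-z\rangle+\eta\|e\|^2.$$

Average this over the final $nK$ steps, take expectations conditionally on $X_N$, and minimize over $z$. Since $1/(\eta nK)\le\Lambda/3$ and $\eta\sigma^2\le\lambda D^2\le\epsilon$,

$$\mathbb Ef(\hat x)\le\mathbb Ef_{\Lambda/3}(X_N)+\epsilon\le f(x^*)+O(L\epsilon).$$

Finally, put $T_0=mN/\gamma$, so that $T_0\ge T/(12L^2)$. Substituting the values of $\eta$ and $D$ gives

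$$\epsilon=\frac{2\gamma B^2}{m\eta N^2}\le\frac{4HB^2}{T_0}+\frac{2\sigma B}{\sqrt{T_0M^{1-1/p}}}.\qquad∎$$

**Proof of Lemma 3.8.** Form $\hat\varphi$ from $\varphi$ by deleting the pieces with index above $j$ and replacing $h_i$ by the norm of block $i$ for all $i>j$. Let $z$ minimize $\hat\varphi+\frac H2\|\cdot-x\|^2$. We show that $z$ also minimizes $\varphi+\frac H2\|\cdot-x\|^2$.

Block $j$ of any subgradient of $\hat\varphi$ has norm at most $2G$. Hence $\|z^{(j)}-x^{(j)}\|\le2G/H$. The function $h_j-\langle u_j,\cdot\rangle$ depends only on block $j$ and is 2-Lipschitz. It is nonnegative at $x$, because $h_j(x)$ is at least the norm of the part of $x^{(j)}$ orthogonal to $u_j$. So its value at $z$ is at least $-4G/H$.

For $i>j$, rotational symmetry makes $z^{(i)}$ a multiple of $x^{(i)}$. As $\operatorname{prog}(x)\le j$, this gives $h_i(z)=\|z^{(i)}\|$. Thus the retained pieces have their original values at $z$. For $i>j$,

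$$\varphi_j(z)-\varphi_i(z)\ge G\big[a+h_j(z)-\langle u_j,z\rangle+h_i(z)+\langle u_i,z\rangle\big]\ge G(a-4G/H)>0.$$

So the same pieces are active at $z$ in $\varphi$ and in $\hat\varphi$.

The vector $H(x-z)$ is a subgradient at $z$ of a convex combination of the active pieces of $\hat\varphi$. This combination is separable over blocks. In a block $i>j$, the subgradient of the norm that it uses is parallel to $x^{(i)}$. That vector is feasible in the definition of $h_i$, so it is also a subgradient of $h_i$ at $z$. Hence $H(x-z)\in\partial\varphi(z)$. It follows that $\nabla f(x)=H(x-z)$, which does not involve $u_{j+1},\dots,u_J$.

Apply to $u_j$ any orthogonal map of $E_j$ that fixes $x^{(j)}$. The vector $H(x-z)$ is transformed by the same map. So its other blocks depend on $u_j$ only through $\langle u_j,x\rangle$. Its block $j$ has the form $\xi'x^{(j)}+\xi u_j$, with coefficients that have the same property.

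Projecting block $j$ orthogonally to $x^{(j)}$ gives $\frac{\sqrt3}2|\xi|\le2G$, so $|\xi|\le3G$. If $\operatorname{prog}(x)\le j-2$, then $x$ is $(j-1)$-shallow, and the gradient does not involve $u_j$. ∎

**Proof of Theorem 3.9.** It suffices to prove each of the two terms separately.

*The first term.* The envelope $f$ is convex and $H$-smooth. At $x^*=BJ^{-1/2}\sum_ju_j$, every piece is at most $GBJ^{-1/2}(-1+2J\varepsilon)=-GB/(2\sqrt J)$. So $x^*$ minimizes both $\varphi$ and $f$, with this value.

If $\operatorname{prog}(\hat x)<J$, then $\varphi_J(\hat x)\ge-GJa$. The piece $\varphi_J$ is $2G$-Lipschitz, so

$$f(\hat x)-f(x^*)\ge-GJa-\frac{2G^2}H+\frac{GB}{2\sqrt J}\ge\frac{GB}{8\sqrt J}.\tag{12}$$

Draw the $u_j$ independently and uniformly. Divide time into $J-1$ rounds of $\tau$ steps, the last possibly shorter. Within a round, a worker sees no other worker's answers from that round. Call a run *good* if every query in round $j$ is $j$-shallow and $\operatorname{prog}(\hat x)<J$.

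We define a simulated run. In round $j$, each worker is given the earlier transcript and $u_1,\dots,u_{j-1}$. It is also given $\tau$ private independent samples $z_k\sim N(3Gu_j,\nu^2I)$ in $E_j$. For each query $x$ it is told $\langle u_j,x\rangle$, and it builds an answer as follows.

- If $|\langle u_j,x\rangle|>\frac12\|x^{(j)}\|$, the answer is $0$.
- Otherwise it computes $g_0$, $\xi$ and the noisy blocks as though $\operatorname{prog}(x)\le j$. It adds $N(0,\nu^2I)$ noise to $g_0$ on the noisy blocks other than $j$.
- If block $j$ is noisy, it also adds $\frac\xi{3G}z_k$ and independent Gaussian noise on $E_j$ with covariance $\nu^2(1-\xi^2/(9G^2))I$.

By Lemma 3.8, block $j$ is noisy whenever $\xi\ne0$. So at $j$-shallow queries, the simulated answer has the law of the true answer given $u_1,\dots,u_J$. The real and simulated runs are therefore good with the same probability. A simulated run can fail in two ways.

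First, a query in round $j$ may have correlation above $\varepsilon$ with some $u_i$, $i>j$, or the output may have such correlation with $u_J$. In each case the point is independent of that direction. By Markov's inequality, each such event has probability at most $1/(\varepsilon^2b)$. Their total probability is $O(WTJ^3/b)$.

Second, a query in round $j$ may have correlation above $1/2$ with $u_j$. Fix a worker, and let $\bar z$ be the mean of its samples. Since $3G\le\frac\nu{16}\sqrt{b/\tau}$, Chebyshev's inequality gives $|\langle u_j,\bar z\rangle|\le\frac14\|\bar z\|$, except with probability $O(1/b)$.

Given the samples, the posterior density of $u_j$ depends only on $\langle u_j,\bar z\rangle$. Reveal this number too. The part of $u_j$ orthogonal to $\bar z$ is then uniform on a sphere of radius at most one.

Apply Gram–Schmidt to $\bar z$ followed by block $j$ of the worker's successive queries. When a query adds no new direction, choose one arbitrarily. This gives unit vectors $w_1,\dots,w_\tau$ orthogonal to $\bar z$. Reveal the numbers $\langle u_j,w_k\rangle$ one at a time.

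Each $w_k$ is determined by earlier information. Given that information, the unrevealed part of $u_j$ is uniform on a sphere in dimension at least $b-\tau$. Hence $\mathbb E\sum_k\langle u_j,w_k\rangle^2\le\tau/(b-\tau)$. Except with probability $O(\tau/b)$, this sum is at most $1/16$. All the worker's queries then have correlation at most $\sqrt{1/8}<1/2$ with $u_j$.

Summing over workers and rounds, the total failure probability is $O(WTJ^3/b)$. Since $J\le3R$, this is at most $1/2$ when $c_1$ is large. By (12), some fixed choice of the $u_j$ gives error at least $GB/(16\sqrt J)$. Finally,

$$2b\nu^2=\sigma^2(2b/d)^{1-1/p}\ge\sigma^2J^{-(1-1/p)}\quad\text{and}\quad\tau J\le3T.$$

Substituting the value of $G$ gives the first term.

*The second term.* Take $f(x)=\frac\mu2\|x-x^*\|^2$ with $\mu=\min\{H,\sigma/(B\sqrt{WT})\}$. Let $x^*$ be uniform on $\{\pm B/\sqrt d\}^d$, and let the noise be $N(0,(\sigma^2/d)I)$.

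The answers are equivalent to $WT$ independent samples from $N(\mu x^*,(\sigma^2/d)I)$. Each sign of $x^*$ is therefore missed with probability at least $\Pr(N(0,1)>1)>0.15$. Each miss costs at least $\mu B^2/(2d)$. The error is $\Omega(\mu B^2)$. ∎

**Proof of Corollaries 4.1 and 4.2.** For Corollary 4.1, apply Theorem 3.7 with $M=W^2$, for which $m=W$.

For Corollary 4.2, the lower bound is Theorem 3.9. For the upper bound, take $M=\lfloor R/(c_2\log^3(2T))\rfloor$ with a large absolute constant $c_2$. If $M\ge1$, then $m=1$ and (3) holds. Theorem 3.7 then gives error $\tilde O(HB^2/T+\sigma B/\sqrt{TR^{1-1/p}})$. If $M=0$, plain SGD on one worker has error $O(HB^2/T+\sigma B/\sqrt T)$, which satisfies the same bound. The assumed lower bound on $\sigma$ absorbs the term $HB^2/T$.

Accelerated SGD with $k$ iterations and gradient variance $\sigma_0^2$ has error $O(HB^2/k^2+\sigma_0B/\sqrt k)$ (Lan, 2012). The model allows $k=\Omega(R)$ iterations with batches of size $W\tau$. This gives error $O(HB^2/R^2+\sigma B/\sqrt{WT})$. Use whichever of the two methods has the smaller bound. ∎
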